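\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{Proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}

\begin{document}

\title{Auditing Careerists}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A principal who cannot commit to a retention rule can still choose what she will learn about her agent. Liu (2020) ranks three levels of transparency in a two-type model of reform policymaking. We find the principal's best equilibrium payoff in that model over all information structures, in which she sees the policy choice and an arbitrary signal of effort and outcome. A pass/fail audit with at most two effort standards attains it. The result allows general effort costs. It assumes that the office rent exceeds the policy stake, that nobody reforms without career incentives, and that the two types act alike when the reform is bad. In Liu's quadratic specification, the optimum always beats Liu's equilibrium with observed outcomes and hidden effort, and the best of the three levels can deliver an arbitrarily small share of the attainable gain over inaction. We also determine exactly when an audit is as good as commitment.
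\end{abstract}

\section{Introduction}

Political superiors can rarely promise a career in exchange for good work. When the time comes to keep or replace an official, they keep the one who looks like an ally. What they can settle in advance is the evidence that will reach their desk, and this evidence shapes what the official does.

Consider a central government whose local officials decide whether to launch a reform and how hard to work on it. The center might learn only that a reform was launched. It might also learn the result, or read the whole implementation file. But it could equally hand the file to an inspectorate, fix the standards to be applied, and ask for a verdict. A dean who delegates a tenure file to a committee does much the same.

\citet{liu} models the first three arrangements, calling them \textit{Non-Transparency}, \textit{Semi-Transparency} and \textit{Full-Transparency}. The main result of that paper, its Proposition 4, ranks them: the first is worst, and either of the others can be best. The case for Semi-Transparency is that hiding effort makes it credible to reward results.

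We ask what the principal should do when she is not confined to these three. Which information structure is best? Should it ignore effort? How much do the three standard levels lose? And can information replace the commitment that she lacks?

We keep Liu's game, including the requirement that the policy choice be public, and allow any signal of effort and outcome. The cost of effort may be any continuous, strictly increasing function under which nobody reforms without career incentives, and the office rent may be any amount above the policy stake. As in all of the equilibria that Liu ranks, we suppose that congruent and noncongruent agents act alike when the reform is bad, since their payoffs then coincide. Appendix \ref{app:rob} solves the problem without this restriction, for convex costs and rents of at least twice the stake.

Our main result, Proposition \ref{p:main}, gives the principal's best equilibrium payoff over all information structures. A pass/fail audit with at most two effort standards attains it. The lower standard is passed just often enough to compensate a noncongruent agent for reforming. The higher one asks for the most effort that a congruent agent will supply when the lower one is available.

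In Liu's quadratic specification, the optimum is strictly better than every equilibrium in Liu's ranking, apart from one knife-edge. The best of the three levels can deliver an arbitrarily small share of the attainable gain over inaction. Moreover, whenever inaction can be beaten, no signal that ignores effort is optimal, except possibly at one corner of the parameter region.

We then identify when credibility is costly. If the office rent is so large that a noncongruent agent would exert full effort to keep his job, sorting the types requires the principal sometimes to replace an agent who did everything right. She is willing to do so only if noncongruent agents also reform and fail the audit. She may therefore have to induce perfunctory reforms that she would prevent if she could commit.

Our study belongs to the literature on transparency and pandering \citep{mt,prat,fox,fvw}, which compares a few given information structures. The observation that ignorance can serve as commitment goes back at least to \citet{cremer}, and \citet{abf} study the tension between incentives and selection. To our knowledge, Liu's ranking is the strongest earlier welfare result for the present model.

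Our method comes from information design, where signals are treated as recommendations that the receiver must be willing to follow \citep{kg}. The closest paper is \citet{whitmeyer}, who shows that in a class of signaling games a receiver who garbles the sender's message can obtain her commitment payoff. The same is true here if the policy choice can be hidden, and that part of Proposition \ref{p:commit} applies his idea. With a public policy choice the equivalence can fail, and we solve the problem in that case too. The use of randomization by the agent to discipline an uncommitted principal is familiar from \citet{bs}.

A related literature designs ratings to motivate a privately informed agent. \citet{zap} gives conditions under which pass/fail certification is optimal, and \citet{xiao} shows when random ratings do better. There a market pays the agent his expected quality. Here the reward is a single retention decision, made by a principal who values both policy and selection. The logic of lowering one standard to raise the other is that of screening \citep{mr}.

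\section{Model}

\subsection{Policy setting}
The setting is that of \citet{liu}. An agent (he) acts for a principal (she). He keeps the status quo, $x=q$, or reforms, $x=r$. A reformer chooses effort $e\in[0,1]$ at private cost $c(e)$. The state $\omega$ is good ($G$) with probability $\phi\in(0,1)$ and bad ($B$) otherwise. A reform succeeds with probability $e$ in the good state and never succeeds in the bad state.

Independently of the state, the agent is congruent ($t=C$) with probability $\pi\in(0,1)$ and noncongruent ($t=N$) otherwise. Only he observes $(t,\omega)$.

\subsection{Payoffs}
The principal and the congruent agent receive a policy payoff of $v>0$ from a successful reform, $-v$ from an unsuccessful one, and $0$ from the status quo. The noncongruent agent receives $-v$ from any reform and $0$ from the status quo. Each agent also pays his effort cost and receives $R$ if retained.

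A replacement is congruent with probability $\pi$. In addition to her policy payoff, the principal receives $\alpha>0$ if the final officeholder is congruent. We write $\beta=\alpha\pi(1-\pi)$.

\subsection{Information structures}
The \textit{record} of policymaking consists of the policy choice and, after a reform, the effort and the outcome. An \textit{information structure} assigns to each record, measurably, a distribution over an arbitrary space of signals. The principal observes the policy choice and the signal.

Non-Transparency (NT) has a constant signal. Semi-Transparency (ST) reports the outcome, and Full-Transparency (FT) reports the whole record. A structure is \textit{effort-blind} if the distribution of the signal depends only on the policy choice and the outcome. NT, ST and all garblings of ST are effort-blind.

\subsection{Timing of interactions}
\begin{enumerate}
\item The information structure is publicly fixed.
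\item The agent learns $(t,\omega)$ and chooses the policy and his effort.
\item The outcome and the signal are realized.
\item The principal sees the policy choice and the signal, and retains or replaces the agent. Payoffs follow.
\end{enumerate}

\subsection{Interpretation}
The information structure is the mandate of an inspectorate with access to the record. The principal can commit to this mandate, as she commits to a level of transparency in Liu's model. She cannot commit to how she will use the report. We maintain the following throughout.

\begin{Assumption}\label{as}
The cost $c$ is continuous and strictly increasing, with $c(0)=0$ and $c(e)>v(2e-1)$ for all $e$. The office rent satisfies $R>v$.
\end{Assumption}

The inequality on $c$ says that nobody reforms without career incentives. By \textit{Liu's specification} we mean the special case $c(e)=e^2/\lambda$ with $\lambda(v+R/2)\le1$ and $R\ge\max\{2\sqrt{v/\lambda},v\}$. There we use the notation
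\[
a=\lambda v,\qquad d=\lambda R,\qquad m=d-a,\qquad b=\alpha\pi/v,
\]
and the parameter restrictions become
\begin{equation}\label{eq:liu}
2\sqrt a\le d\le 2(1-a).
\end{equation}

\section{Analysis}

\subsection{Definitions}
An \textit{equilibrium} is a perfect Bayesian equilibrium, and either player may randomize. It is \textit{regular} if types $(C,B)$ and $(N,B)$, whose payoffs are identical, use the same strategy. Every information structure has a regular \textit{inaction} equilibrium, in which all types keep the status quo and the principal always retains. It gives her $\alpha\pi$. We call her payoff in excess of $\alpha\pi$ her \textit{gain}.

Define
\[
p(e)=\min\Big\{1,\frac{v+c(e)}{R}\Big\},\qquad \bar p=p(1),\qquad
\bar e=\max\{e\in[0,1]:v+c(e)\le R\}.
\]
Thus $\bar e>0$ is the most effort that office can buy from a noncongruent agent. For $e\le\bar e$, the retention probability $p(e)$ just compensates him. For $\ell\in[0,\bar e]$, let
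\begin{align*}
H(\ell)&=\max\{e\in[0,1]: R+v(2e-1)-c(e)\ge 2v\ell\},\\
n(\ell)&=(1-\pi)v(2\ell-1)-\beta p(\ell).
\end{align*}
If effort $\ell$ is rewarded with probability $p(\ell)$, type $(C,G)$ earns $2v\ell$ by choosing it. Then $H(\ell)$ is the most that can be asked of him. The term $n(\ell)$ is the principal's net benefit when type $(N,G)$ reforms with effort $\ell$: its policy value, less the cost of sometimes retaining him.

\begin{Definition}
For $\ell\in[0,\bar e]$, the $\ell$-audit reports ``pass'' or ``fail'' after each reform. Effort $\ell$ passes with probability $p(\ell)$, effort $H(\ell)$ passes with probability $\bar p$, and every other effort fails.
\end{Definition}

We always have $H(\ell)\ge\bar e$ and $p(\bar e)=\bar p$, so the definition is consistent when the two standards coincide.

\subsection{Equilibria}

\begin{Proposition}[Audits]\label{p:audit}
Fix $\ell\in[0,\bar e]$ and $\kappa\in[0,1]$. Under the $\ell$-audit, suppose that type $(C,G)$ reforms with effort $H(\ell)$, that type $(N,G)$ reforms with effort $\ell$ with probability $\kappa$, and that the status quo is kept in all other cases. Suppose that the principal retains exactly after a pass. These strategies form an equilibrium if and only if
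\begin{equation}\label{eq:cred}
\kappa\,(1-p(\ell))\ge 1-\bar p .
\end{equation}
The principal's gain is then $\phi V(\ell,\kappa)$, where
\[
V(\ell,\kappa)=\pi v\,(2H(\ell)-1)+\beta\bar p+\kappa\, n(\ell).
\]
\end{Proposition}

Condition \eqref{eq:cred} says that a noncongruent agent fails the audit at least as often as a congruent one. Otherwise a failed audit would be good news, and the principal would not act on it. The condition is vacuous when $R\le v+c(1)$, because then $\bar p=1$.

\subsection{Welfare Comparison}
Let
\begin{equation}\label{eq:prog}
V^*=\max\big\{V(\ell,\kappa):\ \ell\in[0,\bar e],\ \kappa\in[0,1],\ \eqref{eq:cred}\text{ holds}\big\}.
\end{equation}
The maximum exists, and a \textit{maximizer} will mean a solution of this program. Our main result is that nothing improves on the best audit.

\begin{Proposition}[Optimal information structure]\label{p:main}
Under Assumption \ref{as}, the principal's highest payoff over all information structures and all regular equilibria is
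\[
W^*=\alpha\pi+\phi\max\{0,V^*\}.
\]
If $V^*\le0$, inaction attains it. If $V^*>0$, the equilibrium of Proposition \ref{p:audit} attains it at any maximizer. In the latter case, payoffs arbitrarily close to $W^*$ arise in audit equilibria in which the status quo, a pass and a fail all have positive probability.
\end{Proposition}

The upper bound allows mixed retention rules and arbitrary off-path beliefs. The equilibria in the last sentence have a pure retention rule and no off-path observation. So $W^*$ remains the supremum if one imposes, as Liu does, pure retention rules and a refinement of off-path beliefs.

In Liu's specification, the solution depends on how $d=\lambda R$ compares with $1-a$ and $1+a$.

\begin{Proposition}[Optimal standards]\label{p:closed}
In Liu's specification, $\bar e=\min\{1,\sqrt m\}$ and $H(\ell)=\min\{1,\,a+\sqrt{a^2+m-2a\ell}\}$.
\begin{enumerate}
\item If $d\le1-a$, one of $(0,0)$ and $(\sqrt m,1)$ is a maximizer, and
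\[
V^*=\max\Big\{\pi v\big(2a+2\sqrt{a^2+m}-1\big)+\beta,\ \ v(2\sqrt m-1)\Big\}.
\]
\item If $1-a<d\le1+a$, then $V^*=\max\{\pi v+\beta,\,V(\ell^\circ,1)\}$, where $\ell^\circ$ maximizes the strictly concave function $V(\cdot,1)$. If also $d<1+a$, $\pi\ge1-a$ and $b<(d-1)/a$, the unique maximizer is $(\ell_1,1)$, where
\[
\ell_1=\frac12+\frac{d-1}{2a}<\bar e,\qquad H(\ell_1)=1.
\]
\item If $d>1+a$, the maximizer is unique. For $b\le m$ it is $(1,1)$, and $V^*=v$. For $b>m$ it is
\[
\ell^*=\frac{1+b-\sqrt{(1+b)^2-4m}}{2}<1,\qquad \kappa^*=\frac{m-1}{m-(\ell^*)^2},
\]
and $V^*=\pi v+\beta-(1-\pi)v(m-1)/\ell^*$.
\end{enumerate}
\end{Proposition}

With weak career concerns, only one standard is used. The principal sets it either so high that only congruent agents reform, or at the highest level that both types accept. With intermediate career concerns, she may ask less of the noncongruent agent in order to obtain full effort from the congruent one. With strong career concerns, she can have every good reform succeed and every bad one avoided. She gives this up only if selection matters enough.

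We now return to the three levels of transparency. In our notation, the equilibria ranked in Proposition 4 of \citet{liu} have the following gains.
\begin{center}
\begin{tabular}{ll}
NT & $2\pi\phi av-v$\\
ST & $\phi\,[v(2\pi a+d-1)+\beta a]$\\
FT, semi-responsive & $\phi\,[\pi v(2\sqrt m-1)+\beta]$\\
FT, unresponsive & $2\phi e^*v-v$, with $a\le e^*\le\bar e$
\end{tabular}
\end{center}
In the ST equilibrium, both types reform in the good state, with efforts $a+d/2$ and $d/2$, and are retained upon success. The semi-responsive equilibrium calls for effort $\sqrt m$, so it requires $m\le1$.

\begin{Proposition}[Comparison with the three levels]\label{p:compare}
Consider Liu's specification.
\begin{enumerate}
\item The gain $W^*-\alpha\pi$ strictly exceeds each gain in the table, except possibly the semi-responsive one when $m=1$. The audit equilibrium with $(\ell,\kappa)=(d/2,1)$ weakly improves on the ST equilibrium in each type's effort and in selection.
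\item If $V^*>0$ and at least one inequality in \eqref{eq:liu} is strict, no regular equilibrium of an effort-blind structure attains $W^*$.
\item If $V^*>0$ and every maximizer has $\kappa>0$ and $\ell<\bar e$, no regular equilibrium of FT attains $W^*$.
\item If $m>1$, every regular equilibrium of NT, ST or FT has gain at most $\phi(v+\beta a)$, whereas $W^*-\alpha\pi>\phi(\beta/2-v)$. Hence the share of the optimal gain that the best of these equilibria delivers can be arbitrarily small.
\end{enumerate}
\end{Proposition}

For example, take $v=1$, $\lambda=1/4$, $R=4.24$, $\pi=3/4$ and $\alpha=0.2$. Under ST the two types exert efforts $0.78$ and $0.53$. Under the optimal audit they exert $1$ and $0.62$. The policy payoff in the good state rises from $0.435$ to $0.81$. The gap between the two types' retention probabilities in that state rises from $0.25$ to about $0.40$.

Part 3 covers the maximizers $(\ell_1,1)$ and $(\ell^*,\kappa^*)$ of Proposition \ref{p:closed}. Some such hypothesis is needed. When $(0,0)$ or $(\bar e,1)$ is optimal, FT can match the audit: the principal treats every record that the audit equilibrium does not generate as proof of noncongruence, and retains all other reformers. Apart from the knife-edge in part 1, such equilibria lie outside Liu's ranking.

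\subsection{Policy implications}

\subsubsection{Commitment}
Suppose that the principal could commit to any retention rule based on the record and could select among the agent's best responses, with $(C,B)$ and $(N,B)$ still acting alike. Let $W^{c}$ be her best payoff.

\begin{Proposition}[Value of commitment]\label{p:commit}
The payoff $W^c$ is given by the formula for $W^*$ with constraint \eqref{eq:cred} removed. It is attainable without commitment if the policy choice can be hidden. Further, $W^c>W^*$ if and only if $R>v+c(1)$ and $n(\ell)<0$ for all $\ell$. In Liu's specification, this means $d>1+a$ and $b>d/(1+a)$.
\end{Proposition}

When $W^c>W^*$, a committed principal would keep the noncongruent agent from reforming altogether. Without commitment she cannot, because a public reform would then prove congruence and secure the job. His reforms are the price of credibility.

They may even be harmful as policy. In part 3 of Proposition \ref{p:closed}, $\ell^*<1/2$ exactly when $b>2m-1/2$. Reforms launched for appearances, the ``face innovation'' discussed by \citet{teets} and \citet{liu}, can thus persist under optimal oversight.

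\subsubsection{Institution design}
The audits above leave some types indifferent, and they may have other equilibria. A designer who is unwilling to rely on favorable selection can often remove both problems by letting the verdict depend slightly on the outcome.

\begin{Proposition}[Unique implementation]\label{p:unique}
In Liu's specification, suppose that $V^*>0$ and that either some maximizer has $\kappa=1$, or $m<1$. For each $\varepsilon>0$, some pass/fail structure has exactly one equilibrium strategy profile, other than inaction, with a pure retention rule. In it every type has a unique best response, and the principal receives at least $W^*-\varepsilon$. If some maximizer has $\kappa=1$, the structure can be chosen so that no observation is off the path.
\end{Proposition}

Liu argues that a principal cannot credibly tie retention to both effort and results, because results add nothing once effort has been seen. The argument applies when she reads the record herself. Proposition \ref{p:unique} shows that she can tie retention to both if an inspectorate combines them into one verdict.

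\subsubsection{Motivating by accountability}
An official without career concerns keeps the status quo, so the principal receives $\alpha\pi$. Proposition 5 of \citet{liu} shows that an accountable official is better when $\lambda R\ge1$. Optimal information lowers this threshold by a factor of four.

\begin{Proposition}[Accountability]\label{p:account}
We have $W^*>\alpha\pi$ if and only if $v(2H(0)-1)+\alpha(1-\pi)>0$. In Liu's specification, this holds for every $\alpha>0$ if and only if $\lambda R\ge1/4$.
\end{Proposition}

\section{Conclusion}
We have solved the principal's choice of information in Liu's model of reform policymaking. Among regular equilibria, she does best by having effort assessed against at most two standards and learning only the verdict. This matches commitment unless the office rent exceeds the noncongruent agent's cost of a fully implemented reform and she would prefer that he never reform.

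The solution requires an inspectorate that can observe effort and withhold the outcome until the retention decision. We have not solved the problem in which effort is measured with unavoidable error or outcomes are necessarily public. In both cases $W^*$ remains an upper bound on regular equilibria. Nor have we shown unique implementation when the optimum requires the noncongruent agent to randomize.

\appendix

\section{Omitted Proofs}

\subsection{Preliminary}
For $e\le\bar e$ we have $Rp(e)=v+c(e)$, and in particular $R\bar p=v+c(\bar e)$. Effort $\bar e$ satisfies the inequality defining $H(\ell)$, so $H(\ell)$ exists and is at least $\bar e$. Moreover,
\begin{equation}\label{eq:top}
R\bar p+v(2H(\ell)-1)-c(H(\ell))\ge2v\ell .
\end{equation}
If $\bar p=1$, this is the definition of $H$. If $\bar p<1$, then $\bar e=H(\ell)=1$ and the left side equals $2v$.

The function $H$ is nonincreasing. It is upper semicontinuous because its defining inequality describes a compact set of pairs $(\ell,e)$. The feasible set of \eqref{eq:prog} is compact and contains every pair $(\ell,1)$, so the maximum exists.

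In Liu's specification, \eqref{eq:liu} gives $a+\sqrt a\le1$, hence $\sqrt a<2/3$ and $d>3a$. Therefore
\begin{equation}\label{eq:facts}
a<1/2,\qquad R>3v,\qquad 4a^2<2a<m<2 .
\end{equation}
Also $e^2-2ae+a>0$ for all $e$, so Assumption \ref{as} holds.

Call an observation \textit{good news} if it is strictly more likely under $t=C$ than under $t=N$, and \textit{bad news} if it is strictly less likely. For continuous signals, likelihoods are densities with respect to a common measure. In equilibrium the principal almost surely retains after good news and replaces after bad news. Let $P_t$ and $K_t$ be the probabilities, given $t$, that the agent is retained and that he reforms.

\begin{lemma}\label{l:sel}
For any strategies, the principal's gain is her expected policy payoff plus $\beta(P_C-P_N)$. In any equilibrium, $P_C-P_N\ge K_C-K_N$.
\end{lemma}
\begin{proof}
The final officeholder is congruent with probability
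\[
\pi P_C+\pi\big(1-\pi P_C-(1-\pi)P_N\big)=\pi+\pi(1-\pi)(P_C-P_N).
\]
This gives the first claim. An equilibrium retention rule therefore maximizes $P_C-P_N$ given the agent's strategy. Since the policy choice is public, one available rule retains exactly after a reform, and it yields $K_C-K_N$.
\end{proof}

\subsection{Proof of Proposition \ref{p:audit}}
A type other than $(C,G)$ earns $0$ from the status quo and from effort $\ell$. He earns $c(\bar e)-c(H(\ell))\le0$ from effort $H(\ell)$, and at most $-v$ from any other effort. Type $(C,G)$ earns $0$ from the status quo, $2v\ell$ from effort $\ell$, and at least $2v\ell$ from effort $H(\ell)$ by \eqref{eq:top}. Other efforts give him a negative payoff by Assumption \ref{as}. So every type best responds.

Conditional on $t$, the three observations have the following probabilities.
\[
\begin{array}{c|ccc}
 & \text{status quo} & \text{pass} & \text{fail}\\ \hline
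C & 1-\phi & \phi\bar p & \phi(1-\bar p)\\
N & 1-\phi\kappa & \phi\kappa p(\ell) & \phi\kappa(1-p(\ell))
\end{array}
\]
The status quo is never good news, and a pass is never bad news. A fail is not good news exactly when \eqref{eq:cred} holds. If it has probability zero, let the principal attribute it to $N$. Lemma \ref{l:sel} gives the gain. \qed

\subsection{Proof of Proposition \ref{p:main}}
\textbf{Upper bound.} Fix an information structure and a regular equilibrium. Write an action as $z\in\{q\}\cup[0,1]$, where a number denotes a reform with that effort. Let $P(z)$ be the probability of retention after $z$ in the good state. Put $u(q)=0$ and $u(e)=v(2e-1)$. Draw $z_C$ and $z_N$ independently from the strategies of $(C,G)$ and $(N,G)$, and set
\[
\Gamma=\pi u(z_C)+(1-\pi)u(z_N)+\beta\big(P(z_C)-P(z_N)\big).
\]
By regularity, the bad state contributes nothing to $P_C-P_N$ or to $K_C-K_N$. Its policy payoff is at most zero. So the gain is at most $\phi\,\mathbb E\Gamma$, with equality only if nobody reforms in the bad state. We show that $\mathbb E\Gamma\le\max\{0,V^*\}$.

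\medskip
\textit{Case I: $R\le v+c(1)$.} Here $\bar p=1$ and every pair $(\ell,\kappa)$ is feasible. Take any best responses $z_C$ and $z_N$. Let $(\ell,\kappa)=(0,0)$ if $z_N=q$, and $(\ell,\kappa)=(z_N,1)$ otherwise. Let $U_N$ be the payoff of $(N,G)$. Since $U_N\ge RP(q)\ge0$, we have $\ell\le\bar e$ and
\[
P(z_N)=\kappa p(\ell)+U_N/R .
\]
Type $(C,G)$ can earn $U_N+2v\ell$ by choosing $z_N$.

If $z_C=q$, then $RP(q)\ge U_N+2v\ell$, which forces $\ell=0$. Also $P(z_N)\ge U_N/R\ge P(q)$. Hence $\Gamma\le0$.

If $z_C$ is a reform, then $R+v(2z_C-1)-c(z_C)\ge2v\ell$, so $z_C\le H(\ell)$. Hence
\begin{equation}\label{eq:slack}
\Gamma=V(\ell,\kappa)-2\pi v\big(H(\ell)-z_C\big)-\beta\big(1-P(z_C)\big)-\beta U_N/R\le V^* .
\end{equation}

\medskip
\textit{Case II: $R>v+c(1)$.} Here $\bar e=1$, $H\equiv1$ and $\bar p<1$. Put $p(q)=0$ and $A=\pi v+\beta\bar p$, so that $V(\ell,\kappa)=A+\kappa n(\ell)$. Type $(N,G)$ earns $R(P(z)-p(z))$ from action $z$. Therefore, almost surely,
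\begin{equation}\label{eq:ic}
P(z_C)-P(z_N)\le p(z_C)-p(z_N).
\end{equation}
Let $\nu_t$ be the restriction of the law of $z_t$ to $[0,1]$, and let $\kappa_t$ be its mass. By \eqref{eq:ic},
\begin{equation}\label{eq:bound}
\mathbb E\Gamma\le\int(\pi u+\beta p)\,d\nu_C+\int n\,d\nu_N\le\kappa_CA+\int n\,d\nu_N .
\end{equation}
Lemma \ref{l:sel} and \eqref{eq:ic} give $\kappa_C-\kappa_N\le\kappa_C\bar p-\int p\,d\nu_N$, that is,
\begin{equation}\label{eq:cover}
\int(1-p)\,d\nu_N\ge\kappa_C(1-\bar p).
\end{equation}
Define
\[
M=\max_{\ell\in[0,1]}n(\ell),\qquad\theta=\max_{\ell\in[0,1]}\frac{n(\ell)}{1-p(\ell)} .
\]

If $M\ge0$, then $V^*=A+M$, attained at $\kappa=1$ and any $\ell$ that maximizes $n$. So \eqref{eq:bound} gives $\mathbb E\Gamma\le V^*$.

If $M<0$, then $\theta<0$. Every feasible pair satisfies $\kappa n(\ell)\le\theta\kappa(1-p(\ell))\le\theta(1-\bar p)$. Equality holds exactly when $\ell$ attains $\theta$ and $\kappa=(1-\bar p)/(1-p(\ell))$, which lies in $(0,1]$. Thus
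\begin{equation}\label{eq:theta}
V^*=A+\theta(1-\bar p)\ge V(1,1)=v>0 .
\end{equation}
In the same way, \eqref{eq:cover} gives $\int n\,d\nu_N\le\theta\kappa_C(1-\bar p)$. So \eqref{eq:bound} gives $\mathbb E\Gamma\le\kappa_CV^*\le V^*$.

\medskip
\textbf{Attainment.} Inaction has gain $0$, and Proposition \ref{p:audit} gives gain $\phi V^*$ at a maximizer $(\ell,\kappa)$. In that equilibrium the status quo and a pass have positive probability. So does a fail if $\bar p<1$.

If $\bar p=1$, use instead $\ell'=(1-\varepsilon)\ell$ and $\kappa'=\max\{\kappa,\varepsilon\}$. Then $\ell'<\bar e$, so a fail has positive probability. Since $H(\ell')\ge H(\ell)$ and $n$ is continuous, $V(\ell',\kappa')\to V^*$ as $\varepsilon\to0$. \qed

\medskip
We record the conditions for equality.

\begin{lemma}\label{l:nec}
Suppose $V^*>0$. In any regular equilibrium that attains $W^*$:
\begin{enumerate}
\item nobody reforms in the bad state, and $(C,G)$ almost surely reforms with effort at least $\bar e$;
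\item almost every reform effort of $(N,G)$ is the first coordinate of a maximizer, and he reforms with positive probability unless $(0,0)$ is a maximizer;
\item if $\bar p=1$, then $(C,G)$ is retained with probability one and $(N,G)$ earns zero;
\item if $\bar p<1$, then effort $1$ is a best response for $(N,G)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Attaining $W^*$ requires no reform in the bad state and $\mathbb E\Gamma=V^*$. In Case I this means $\Gamma=V^*>0$ almost surely. So $z_C$ is a reform, $(\ell,\kappa)$ is a maximizer, and the three subtracted terms in \eqref{eq:slack} vanish.

In Case II it requires $\kappa_C=1$ and equality throughout \eqref{eq:bound}. So $z_C=1$ and \eqref{eq:ic} binds almost surely, which gives part 4. It also requires that $\nu_N$-almost every effort attain $M$ (if $M\ge0$) or $\theta$ (if $M<0$). Finally, $\kappa_N>0$ by \eqref{eq:cover}.
\end{proof}

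\subsection{Proof of Proposition \ref{p:closed}}
The inequality $v+c(e)\le R$ reads $e^2\le m$, and the one defining $H$ reads $(e-a)^2\le a^2+m-2a\ell$. This gives $\bar e$ and $H$. By \eqref{eq:facts}, $\sqrt m>2a$, so $H(\bar e)=\bar e$ and $V(\bar e,1)=v(2\bar e-1)$. On $[0,\bar e]$,
\[
p(\ell)=\frac{a+\ell^2}{d},\qquad n(\ell)=(1-\pi)v\,[2\ell-1-b\,p(\ell)].
\]
Since $H$ is concave and $n$ is strictly concave, $V(\cdot,1)$ is strictly concave.

In parts 1 and 2 we have $m\le1$, so \eqref{eq:cred} is vacuous. As $V$ is affine in $\kappa$ and $H$ is nonincreasing,
\[
V^*=\max\Big\{V(0,0),\ \max_\ell V(\ell,1)\Big\}.
\]

\textit{Part 1.} The condition $d\le1-a$ says that $a+\sqrt{a^2+m}\le1$, so the cap on $H$ never binds. We have $V(0,1)<V(0,0)$. It remains to show that an interior maximum $\ell$ of $V(\cdot,1)$ is also worse than $(0,0)$.

Put $w=H(\ell)-a$ and $w_0=H(0)-a$. Then $H'(\ell)=-a/w$ and $w_0-w=2a\ell/(w_0+w)$. The first-order condition is $(1-\pi)v=\pi va/w+\beta\ell/d$. Using it together with $2\ell-1\le\ell$,
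\begin{align*}
V(\ell,1)-V(0,0)&\le(1-\pi)v\ell-2\pi v(w_0-w)-\beta\,\frac{a+\ell^2}{d}\\
&=\pi va\ell\Big(\frac1w-\frac4{w_0+w}\Big)-\frac{\beta a}{d}.
\end{align*}
Now $w\ge\sqrt m-a>\sqrt m/2$ and $w_0\le\sqrt m+a<3\sqrt m/2$. So $w_0<3w$, and the last expression is negative.

\textit{Part 2.} Here $H(0)=1$, which gives the formula for $V^*$. Also $H(\ell)=1$ exactly when $\ell\le\ell_1$. Under the additional conditions, $b<1<d$ and $H(\bar e)=\sqrt m<1$, so $1/2<\ell_1<\bar e$. The left derivative of $V(\cdot,1)$ at $\ell_1$ is $n'(\ell_1)=2(1-\pi)v(1-b\ell_1/d)>0$. The right derivative is
\[
n'(\ell_1)-\frac{2\pi va}{1-a}<2v\,\frac{1-a-\pi}{1-a}\le0 .
\]
So $\ell^\circ=\ell_1$. Finally, $V(\ell_1,1)-V(0,0)=n(\ell_1)\ge(1-\pi)v[(d-1)/a-b]>0$.

\textit{Part 3.} Now $m>1$ and $1-p(\ell)=(m-\ell^2)/d$. Hence
\begin{equation}\label{eq:ratio}
\frac{n(\ell)}{1-p(\ell)}=\beta+(1-\pi)vd\,\frac{2\ell-1-b}{m-\ell^2}.
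\end{equation}
The derivative of this ratio has the sign of $f(\ell)=\ell^2-(1+b)\ell+m$.

Suppose $b\le m$. Then $f(\ell)\ge(1-\ell)(m-\ell)>0$ for $\ell<1$, and $n'>0$ because $b<d$. So $M$ and $\theta$ are attained only at $\ell=1$, where \eqref{eq:cred} forces $\kappa=1$. Every feasible pair has $\kappa>0$, so Case II above shows that $(1,1)$ is the unique maximizer.

Suppose $b>m$. Then $b\,p(\ell)>m(a+\ell^2)/(m+a)\ge\ell^2\ge2\ell-1$, so $M<0$. Since $f(0)>0>f(1)$, the ratio is maximized only at the smaller root $\ell^*$ of $f$, which lies in $(0,1)$. Case II gives $\kappa^*$. The equation $f(\ell^*)=0$ makes the last fraction in \eqref{eq:ratio} equal to $-1/\ell^*$. Substituting into \eqref{eq:theta} gives $V^*$. \qed

\subsection{Proof of Proposition \ref{p:compare}}
\textit{Part 1.} The pair $(\bar e,1)$ has gain $\phi v(2\bar e-1)$. This exceeds the NT and unresponsive gains by at least $(1-\phi)v$. If $m<1$, then $H(0)>\sqrt m$, so $(0,0)$ beats the semi-responsive equilibrium.

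For ST, we first claim that
\begin{equation}\label{eq:st}
\bar e^{\,2}\ge d^2/4+ad .
\end{equation}
If $\bar e=1$, this holds strictly because $1\ge(a+d/2)^2$. Otherwise the difference between the two sides is $d(1-a-d/2)+(d^2/4-a)$. By \eqref{eq:liu} it is nonnegative, and it vanishes only if both inequalities there bind.

Thus $d/2<\bar e$, and $(d/2,1)$ is feasible. Type $(N,G)$ exerts the same effort as under ST. Since $1-a\ge d/2$ and $d-a>d/2$,
\[
H(d/2)=\min\big\{1,\,a+\sqrt{(1-a)(d-a)}\big\}\ge a+d/2 ,
\]
so $(C,G)$ exerts weakly more. The retention gap in the good state is $\bar p-p(d/2)=(\bar e^{\,2}-d^2/4)/d$. By \eqref{eq:st} this is at least $a$, the gap under ST. So the audit is weakly better, and it is strictly better if \eqref{eq:st} is strict.

If \eqref{eq:st} binds, then $m<1$ and $d/2=\sqrt a=1-a$. In this case $H=1$ on a neighborhood of $d/2$, and $p(d/2)=d/2$. Were $(d/2,1)$ a maximizer, we would have $n'(d/2)=0$, that is, $b=2$. But then $n(d/2)=-(1-\pi)v<0$, and $(0,0)$ would be better. So the optimum again strictly beats ST.

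\textit{Part 2.} Under an effort-blind structure, let $\rho_S$ and $\rho_F$ be the retention probabilities after successful and unsuccessful reforms, and let $\Delta=\rho_S-\rho_F$. Conditional on reforming in the good state, the unique best efforts are
\begin{equation}\label{eq:eff}
e_C=\max\{0,a+d\Delta/2\},\qquad e_N=\max\{0,d\Delta/2\}.
\end{equation}
Suppose that $W^*$ is attained. Since $e_N<1$, part 4 of Lemma \ref{l:nec} implies $\bar p=1$. Part 1 of the lemma gives $e_C\ge\bar e>a$, so $\Delta>0$ and $\rho_F<1$. By part 3, $(C,G)$ is surely retained, which then requires $e_C=1$. Hence $\Delta=1$ and $d=2(1-a)$. Type $(N,G)$ can now earn $(d^2/4-a)/\lambda$. He earns zero, so $d=2\sqrt a$. Both inequalities in \eqref{eq:liu} bind, contrary to the hypothesis.

\textit{Part 3.} If FT attained $W^*$, Lemma \ref{l:nec} would imply that $(N,G)$ chooses efforts below $\bar e$ with positive probability and that no congruent agent does. He would be replaced after these efforts and earn a negative payoff. The status quo would be a profitable deviation.

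\textit{Part 4.} Fix a regular equilibrium of NT, ST or FT, and define $\nu_t$ and $\kappa_t$ as in Case II. By regularity, behavior in the good state alone determines which observations are good or bad news. We first show that $\kappa_C=\kappa_N$.

If $\kappa_C<\kappa_N$, the status quo is good news and pays $R$. By Assumption \ref{as} nobody then reforms, a contradiction.

If $\kappa_C>\kappa_N$, the status quo is bad news and $(N,G)$ sometimes chooses it, so he earns zero. Yet in each regime some reform secures retention in the good state:
\begin{itemize}
\item Under NT, any reform is good news.
\item Under ST, if $e_C=0$, an unsuccessful reform is good news, and effort $0$ secures retention. If $e_C>0$, success is good news because $e_C\ge e_N$, and effort $1$ secures retention.
\item Under FT, $\nu_C$ has the larger density on a set of positive $\nu_C$-measure. Almost every effort in this set secures retention.
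\end{itemize}
Such a reform pays $(N,G)$ at least $R-v-c(1)>0$, a contradiction.

So $\kappa_C=\kappa_N$. Under NT the retention gap in the good state is then zero. Under ST it is $\kappa_C\Delta(e_C-e_N)\le a$ by \eqref{eq:eff}. Under FT we must have $\nu_C=\nu_N$, since otherwise $(N,G)$ would with positive probability choose efforts that are bad news and earn a negative payoff. So the gap is zero there too. The policy payoff is at most $\phi v$, and the gain is therefore at most $\phi(v+\beta a)$.

On the other hand, $\ell=0$ and $\kappa=1-1/m$ satisfy \eqref{eq:cred} with equality. Thus $\bar p-\kappa p(0)=1-\kappa=1/m$, and
\[
V^*\ge\pi v-\kappa(1-\pi)v+\beta/m>\beta/2-v .
\]
As $\alpha\to\infty$, the ratio $(v+\beta a)/(\beta/2-v)$ tends to $2a$. With $d=3/2$, every $a\in(0,1/4]$ satisfies \eqref{eq:liu} and $m>1$. \qed

\subsection{Proof of Proposition \ref{p:commit}}
In the proof of Proposition \ref{p:main}, the principal's sequential rationality was used only to obtain \eqref{eq:cover}. Under commitment, the bound in Case I is therefore unchanged. In Case II, \eqref{eq:bound} gives $\mathbb E\Gamma\le A+\max\{0,M\}$, which is the maximum of $V$ without \eqref{eq:cred}.

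By the proof of Proposition \ref{p:audit}, committing to retain exactly after a pass implements any $(\ell,\kappa)$. If the policy choice can be hidden, report only whether a pass occurred. Since $\bar p\ge\kappa p(\ell)$, the principal then follows the same rule without commitment.

Comparing with the values of $V^*$ in Cases I and II shows that $W^c>W^*$ exactly when $\bar p<1$ and $M<0$. In Liu's specification with $m>1$, the condition $M<0$ means $b>d(2\ell-1)/(a+\ell^2)$ for all $\ell\in[0,1]$. The derivative of the right side has the sign of $a+\ell-\ell^2>0$. So the condition is $b>d/(1+a)$. \qed

\subsection{Proof of Proposition \ref{p:unique}}
\textbf{Existence.} Suppose first that $(\hat\ell,1)$ is a maximizer. Then $\hat\ell>0$. For $m\le1$ this follows from $n(0)<0$, and for $m>1$ from Proposition \ref{p:closed}. Put $h=H(\hat\ell)$ and take $\ell\in(0,\hat\ell)$ close to $\hat\ell$. For small $\delta>0$, use the following pass probabilities.
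\[
\begin{array}{c|cc}
\text{effort} & \text{successful} & \text{unsuccessful}\\ \hline
h & \bar p & \bar p-\delta\\
\ell & p(\ell)+\delta/\ell & p(\ell)-\delta\\
\text{other} & \delta & 0
\end{array}
\]
They lie in $[0,1]$ because $0<p(\ell)<\bar p$. Let the principal retain exactly after a pass.

For small $\delta$, efforts other than $\ell$ and $h$ give every type a negative payoff, by Assumption \ref{as}. In the bad state, $\ell$ and $h$ pay at most $-R\delta$. Type $(N,G)$ earns $R\ell\delta>0$ from $\ell$ and at most zero from $h$. By \eqref{eq:top}, type $(C,G)$ earns at least $2v\hat\ell-R\delta$ from $h$. For small $\delta$ this exceeds the $2v\ell+R\ell\delta$ that he earns from $\ell$. The unique best responses are therefore $h$ for $(C,G)$, $\ell$ for $(N,G)$, and the status quo in the bad state.

The status quo is uninformative. Since $\bar p-\delta>p(\ell)+\ell\delta$, a pass is good news and a fail is bad news. So this is an equilibrium, and all three observations occur. Its payoff tends to $W^*$ as $\delta\to0$ and $\ell\to\hat\ell$.

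If no maximizer has $\kappa=1$, then $m<1$ and $(0,0)$ is a maximizer. Take $h\in(\bar e,H(0))$ close to $H(0)$. Let effort $h$ pass surely, and treat all other efforts as in the last row of the table. Effort $h$ pays $(C,G)$ a positive amount, because $R+v(2e-1)-c(e)$ is concave, positive at $\bar e$, and nonnegative at $H(0)$. It pays every other type a negative amount. So only $(C,G)$ reforms, and best responses are unique. A pass is good news and the status quo is bad news. Attributing a fail to $N$ completes an equilibrium, whose payoff tends to $W^*$ as $h\to H(0)$.

\textbf{Uniqueness.} In either construction, take $R\delta<2v$ and consider the other pure retention rules. If the principal retains after the status quo, or never retains, Assumption \ref{as} implies inaction.

In the remaining rules she replaces after the status quo and retains after a fail. Every type other than $(C,G)$ then strictly prefers to reform with zero effort, which surely fails the audit and pays $R-v$. Type $(C,G)$ earns at least $R(1-\delta e)-v+2ve-e^2/\lambda>R-v$ from a small effort $e>0$. So he exerts positive effort and passes with positive probability. A fail is then bad news, which contradicts retention after a fail. \qed

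\subsection{Proof of Proposition \ref{p:account}}
If $\bar p<1$, then $V^*\ge v>0$ and $H(0)=1$, so both sides of the equivalence hold. If $\bar p=1$, then $(0,0)$ is feasible and $V(0,0)=\pi[v(2H(0)-1)+\alpha(1-\pi)]$, so the condition is sufficient. If the condition fails, then $\bar e\le H(0)<1/2$. So $n<0$ everywhere, and $V^*=V(0,0)\le0$.

The condition holds for every $\alpha>0$ exactly when $H(0)\ge1/2$. In Liu's specification $a<1/2$, so this means $a^2+m\ge(1/2-a)^2$, or $d\ge1/4$. \qed

\section{Model Robustness}\label{app:rob}

Without regularity, the principal can also sort the types in the bad state. They have the same payoffs there, but may break a tie in different ways. Let $\gamma_t$ be the probability that type $(t,B)$ reforms. Let $V^{**}$ be the maximum of
\begin{equation}\label{eq:obj2}
\phi V(\ell,\kappa)+(1-\phi)\big[\gamma_C(\beta\bar p-\pi v)+\gamma_N\,n(0)\big]
\end{equation}
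over $\ell\in[0,\bar e]$ and $\kappa,\gamma_C,\gamma_N\in[0,1]$, subject to
\begin{equation}\label{eq:con2}
\phi\kappa(1-p(\ell))+(1-\phi)\gamma_N(1-p(0))\ge\big(\phi+(1-\phi)\gamma_C\big)(1-\bar p).
\end{equation}

\begin{Proposition}[All equilibria]
Suppose in addition that $c$ is convex and $R\ge2v$, as in Liu's specification. The principal's highest payoff over all information structures and all equilibria is $\alpha\pi+\max\{0,V^{**}\}$, and a pass/fail structure attains it. It equals $W^*$ if $\alpha(1-\pi)\bar p\le v$.
\end{Proposition}

\begin{proof}
\textit{Case I: $\bar p=1$.} Here $V^{**}=\phi V^*+(1-\phi)\max\{0,\beta-\pi v\}$. The bound $\Gamma\le\max\{0,V^*\}$ for the good state did not use regularity.

Consider a pair of best responses in the bad state. If $(C,B)$ keeps the status quo, then $(N,B)$ is retained at least as often, since he could keep it at no cost. The pair then contributes at most zero. If $(C,B)$ reforms, the pair contributes at most $\beta-\pi v$. When $V^*\le0$, we also have $\beta-\pi v\le V(0,0)\le0$. So the gain is at most $\max\{0,V^{**}\}$.

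If $\beta\le\pi v$, Proposition \ref{p:main} attains this bound. Otherwise start from an optimal audit. If $\bar e$ is one of its standards, that effort already passes surely. If not, let effort $\bar e$ pass exactly when the reform is unsuccessful. This new option pays $-R\bar e$ to $(N,G)$ and $(2v-R)\bar e\le0$ to $(C,G)$, so neither deviates. In the bad state, effort $\bar e$ pays zero. Let $(C,B)$ choose it and let $(N,B)$ keep the status quo. A congruent agent now always passes, so retaining exactly after a pass is optimal. The gain is $V^{**}$.

\medskip
\textit{Case II: $\bar p<1$.} Inequality \eqref{eq:ic} holds in each state, with that state's retention probabilities. Let $\kappa_C$ and $\kappa$ be the reform probabilities of $(C,G)$ and $(N,G)$. Let $\ell$ be the mean effort of $(N,G)$ given a reform, with $\ell=0$ if $\kappa=0$. Since $n$ and $1-p$ are concave,
\[
\int n\,d\nu_N\le\kappa n(\ell),\qquad\int(1-p)\,d\nu_N\le\kappa(1-p(\ell)).
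\]
A reform by $(N,B)$ with effort $e$ has $-(1-\pi)v-\beta p(e)\le n(0)$ and $1-p(e)\le1-p(0)$. Repeating the derivation of \eqref{eq:bound} and \eqref{eq:cover} over both states, the gain is at most
\[
\phi\big[\kappa_CA+\kappa n(\ell)\big]+(1-\phi)\big[\gamma_C(\beta\bar p-\pi v)+\gamma_Nn(0)\big],
\]
and the left side of \eqref{eq:con2} is at least $K_C(1-\bar p)$, where $K_C=\phi\kappa_C+(1-\phi)\gamma_C$.

Raising $\kappa_C$ and lowering $\gamma_C$ with $K_C$ fixed raises this bound. So we may suppose that $\kappa_C=1$ or $\gamma_C=0$. If $\kappa_C=1$, the bound is at most $V^{**}$ by definition. If $\gamma_C=0$, it is at most $\phi(A+M)$ when $M\ge0$, and at most $\phi\kappa_C[A+\theta(1-\bar p)]$ when $M<0$. Either way it is at most $\phi V^*\le V^{**}$. The same calculation gives $V^{**}=\phi V^*$ when $\beta\bar p\le\pi v$, because $\gamma_C=0$ is then optimal in \eqref{eq:obj2}.

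For attainment, let every effort $e$ pass with probability $p(e)$, and let the principal retain exactly after a pass. Type $(C,G)$ earns $2ve$ and chooses $e=1$. Every other type earns zero from every action. Take a solution of \eqref{eq:obj2}--\eqref{eq:con2}. Let $(N,G)$, $(C,B)$ and $(N,B)$ reform with probabilities $\kappa$, $\gamma_C$ and $\gamma_N$, and with efforts $\ell$, $1$ and $0$ respectively.

By \eqref{eq:con2}, a fail is not good news. We claim that $K_C\ge K_N$. If $\gamma_N=0$, then $K_C\ge\phi\ge K_N$. If $\gamma_N>0$, then \eqref{eq:con2} binds because $n(0)<0$. Its right side is $K_C(1-\bar p)$ and its left side is at least $K_N(1-\bar p)$, which proves the claim. So the status quo is not good news either, and therefore a pass is not bad news. The strategies form an equilibrium with gain $V^{**}$.
\end{proof}

\end{document}
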